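# When Can Gradient Clipping Accelerate? A fixed-point barrier for convex problems and a separation for non-convex ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient clipping turns a prescribed stepsize into one that reacts to the gradient. We determine how much this can improve the worst-case rate of gradient descent when stepsizes and thresholds are arbitrary.

On smooth convex and strongly convex problems it gains nothing, for a reason that reaches far beyond clipping. We prove that every method that chooses its coefficients continuously, *even with complete knowledge of the objective*, meets an instance that is an exact worst case for the coefficients it chooses. The silver rate $T^{-\log_2(1+\sqrt2)}$, recently shown to be optimal for fixed schedules, is therefore optimal among all continuous stepsize rules. This includes clipping, safeguarded Polyak and Barzilai–Borwein steps, and continuous learned rules. The barrier extends to coordinate-wise, layer-wise and spectral clipping.

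On non-convex problems with a Lipschitz Hessian the barrier fails. Every fixed nonnegative schedule needs $\Omega(\epsilon^{-2})$ iterations, whereas a fixed schedule of stepsizes and thresholds needs $O(\epsilon^{-7/4-\delta})$ for all accuracies $\epsilon$ at once.

## 1. Introduction

We minimize a differentiable function $f:\mathbb R^d\to\mathbb R$ by clipped gradient descent,

$$x_{t+1}=x_t-\eta_t\,\mathrm{clip}_{c_t}(\nabla f(x_t)),\qquad \mathrm{clip}_c(u)=\min\{1,c/\|u\|\}\,u. \tag{1}$$

The stepsizes $\eta_t\ge0$ and thresholds $c_t>0$ are fixed in advance. Iteration (1) is gradient descent with the *effective stepsize*

$$\gamma_t=\eta_t\min\{1,c_t/\|\nabla f(x_t)\|\}. \tag{2}$$

Koloskova, Hendrikx and Stich (2023) asked how this rescaling affects the speed of convergence. For a constant threshold and a short constant stepsize, they found that it changes only higher-order terms.

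Short constant stepsizes are not the best ones, however. Occasional long steps accelerate gradient descent on convex functions to the *silver rate* $T^{-\alpha}$, where $\alpha=\log_2(1+\sqrt2)\approx1.2716$, and no fixed schedule is faster. A long step is dangerous when it meets a large gradient, which is precisely the event that clipping controls. One may therefore hope that clipping permits a more aggressive schedule and a better exponent.

Lower bounds for fixed schedules do not settle this. They build the hard function from the stepsizes, whereas in (2) the stepsizes depend on the function. We close this circle with a fixed-point argument.

Our contributions are as follows.

- **A barrier for continuous methods** (Theorem 2.2). On smooth convex and strongly convex problems, every continuous rule has a run whose error equals the worst-case error of the coefficients used in that run. This holds at every horizon, with or without momentum, and the rule may inspect all of $f$ and its minimizer. Taking the best of $m$ continuous rules gains at most a factor $m$.
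- **The optimal rate of clipping** (Corollary 2.3 and Theorem 2.4). On smooth convex functions, the best rate of (1) is the silver rate. Replacing norm clipping by any Lipschitz transformation of the gradient that fixes zero does not improve it.
- **A class on which clipping accelerates** (Theorems 3.1 and 3.2). For non-convex functions with a Lipschitz Hessian, clipping lowers the best exponent of a fixed schedule from $2$ to arbitrarily near $7/4$.

**Table 1.** Best worst-case iteration complexity in high dimension.

| Class | Fixed stepsizes | Fixed stepsizes and thresholds | Any first-order method |
|---|---|---|---|
| smooth convex | $\epsilon^{-1/\alpha}$ | $\epsilon^{-1/\alpha}$ (**Cor. 2.3**) | $\epsilon^{-1/2}$ |
| non-convex, Lipschitz gradient and Hessian | $\epsilon^{-2}$ (**Thm. 3.1**) | $\epsilon^{-7/4-o(1)}$ (**Thm. 3.2**) | $\epsilon^{-7/4}$ |

### 1.1 Main assumptions

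All gradients are exact, and $x_0=0$.

**Assumption 1.1 (Convex instances).** Fix $0\le\mu<L$ and $R>0$. An *instance* is a pair $P=(f,x^\star)$, where $f:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, $f(x^\star)=\min f=0$, and $\|x^\star\|\le R$.

We write $\mathcal P_d$ for the set of instances. A sequence of instances converges if $x^\star$ converges and $f,\nabla f$ converge locally uniformly. By the Arzelà–Ascoli theorem, $\mathcal P_d$ is compact. Lower bounds for this class also hold for the larger $(L_0,L_1)$-smooth classes with $L_0=L$.

**Assumption 1.2 (Non-convex functions).** The function $f$ is $C^2$, has $F_0=f(x_0)-\inf f<\infty$, and satisfies $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$ with $L_0>0$ and $L_1\ge0$. Its Hessian is $\rho$-Lipschitz along every segment on which $L_1\|\nabla f\|\le L_0$.

Increasing $\rho$ if necessary, we take $\rho>0$ and $\rho\ge4L_0L_1$. The case $L_1=0$ is the usual class with Lipschitz gradient and Hessian.

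### 1.2 Related work

**Clipping.** Zhang et al. (2020) explained the benefit of clipping through $(L_0,L_1)$-smoothness. Koloskova et al. (2023) treated arbitrary thresholds. In these works the gain lies in the dependence on the smoothness constants, and the exponent of $\epsilon$ is unchanged.

**Long steps.** Altschuler and Parrilo (2025) introduced the silver schedule. Ma and Chen (2026) proved that fixed nonnegative schedules cannot reach $T^{-2}$. Ye and Liu (2026) showed that the silver rate is almost optimal, and Jeong and Hong (2026) proved it sharp for all real stepsizes. These lower bounds concern schedules chosen in advance. A recent preprint (arXiv:2612.38130) reports that adaptive stepsizes can beat the silver rate. Our theorem shows that no continuous rule can achieve such a gain.

**Adaptive versus fixed coefficients.** On quadratics, conjugate gradients and Chebyshev iteration classically have the same worst case. De Klerk et al. (2017) determined the worst case of exact line search, and Drori and Taylor (2020) converted guarantees for subspace search into guarantees for fixed coefficients. These results use the optimality conditions of a particular rule. Our argument uses only continuity. It relies on the Gram-matrix description of trajectories and the interpolation theorem from performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017).

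**Non-convex acceleration.** With a Lipschitz Hessian, momentum methods attain the exponent $7/4$ (Carmon et al., 2017; Li and Lin, 2023). Zhou (2026) proved it optimal for deterministic first-order methods. He and Jiang (2026) and Liu et al. (2026) attain it without momentum, through epochs of long steps that are clipped according to the gradients observed. These two papers are the closest to Theorem 3.2. Our schedule borrows the fractal ordering of long steps (Lebedev and Finogenov, 1971; Agarwal et al., 2021) and the use of low-discrepancy sequences (Pronzato and Zhigljavsky, 2011). Our analysis applies the improve-or-localize idea of Jin et al. (2018) at all scales.

## 2. Convex and Strongly Convex Functions

An array $h=(h_{ts})_{0\le s<t\le T}$ defines the iterates

$$x_t=-\sum_{s<t}h_{ts}\nabla f(x_s). \tag{3}$$

Gradient descent is the case $h_{ts}=\gamma_s$. Momentum and averaging give other arrays.

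Let $\mathrm{err}(P,h)$ be one of $f(x_T)$, $\|\nabla f(x_T)\|^2$ and $\|x_T-x^\star\|^2$, or the minimum of the same quantity over $x_0,\dots,x_T$. The worst-case error of $h$ is

$$V(h)=\max_{P\in\mathcal P_d}\mathrm{err}(P,h).$$

By Lemma A.1, it does not depend on $d$ once $d\ge T+2$.

**Definition 2.1.** Let $K$ be a nonempty compact convex set of arrays. A *continuous rule* is a continuous map

$$\Phi:\{(P,h)\in\mathcal P_d\times K:\ \mathrm{err}(P,h)>0\}\to K.$$

An array $h$ is a *run* of $\Phi$ on $P$ if $\Phi(P,h)=h$. If all arrays in $K$ are gradient descent arrays, we call $\Phi$ a *stepsize rule*.

One should read $\Phi(P,h)$ as the coefficients that the method would choose along the trajectory of $h$. For an ordinary algorithm, row $t$ of $\Phi(P,h)$ depends only on $P$ and the earlier rows of $h$. By induction on $t$, a run is then exactly what the algorithm computes. Zero error is excluded so that a formula may be singular at the minimizer.

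With $\mathrm{err}=f(x_T)$, the definition covers the following.

- Clipping (2), with $K=\prod_t[0,\eta_t]$.
- Normalized, Polyak, Barzilai–Borwein and AdaGrad-Norm stepsizes, truncated to any compact interval of positive numbers.
- Exact line search, when $\mu>0$.
- Every continuous map from $\mathcal P_d$ to arrays, such as a neural network that predicts stepsizes from continuous features of the problem. Its range is compact, so a suitable $K$ exists.

### 2.1 An unavoidable worst case

**Theorem 2.2 (Main result).** Let $d\ge T+2$. Every continuous rule has an instance $P\in\mathcal P_d$ and a run $h$ on $P$ such that

$$\mathrm{err}(P,h)=V(h).$$

More generally, let $\Phi^1,\dots,\Phi^m$ be continuous rules and let $d\ge mT+2$. Then there is a single instance $P$ on which they have runs $h^1,\dots,h^m$ with

$$\mathrm{err}(P,h^j)\ge V(h^j)/m\qquad\text{for every }j.$$

*Proof sketch.* The hardest instance for $h$ can jump as $h$ varies. However, the inequalities that characterize a trajectory are linear in its function values and inner products. Several instances can therefore be blended into one whose error is at least their average error. This gives a nearly hardest instance $P_h$ that depends continuously on $h$. Brouwer's theorem provides a fixed point of $h\mapsto\Phi(P_h,h)$. The full proof is in Appendix A. ∎

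The run $h$ lies in the range of $\Phi$. Thus, for example, a heavy-ball method with continuously adapted parameters is no better in the worst case than some heavy-ball method with prescribed parameters.

### 2.2 Optimal rates

Let $V_T$ be the infimum of $V(h)$ over gradient descent with fixed real stepsizes. For $\mu=0$ and $\mathrm{err}=f(x_T)$, there are absolute constants $C_1,C_2>0$ with

$$C_1LR^2T^{-\alpha}\le V_T\le C_2LR^2T^{-\alpha}\qquad(T\ge1). \tag{4}$$

The lower bound is Theorem 1.1 of Jeong and Hong (2026). The upper bound is attained by the silver schedule, padded with zero steps.

**Corollary 2.3.** Let $d\ge T+2$. For every $\mu$ and each error measure above, the infimum of the worst-case error over all continuous stepsize rules equals $V_T$. In particular, on smooth convex functions,

$$\inf_{(\eta_t,c_t)}\ \sup_{P\in\mathcal P_d}\ f(x_T)=\Theta\big(LR^2T^{-\alpha}\big)$$

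for clipped gradient descent.

*Proof.* Theorem 2.2 gives a run with error $V(h)\ge V_T$. Conversely, a fixed schedule is a constant rule. The silver schedule is an instance of (1) with thresholds too large to be reached on $\mathcal P_d$. ∎

**Comparison to unclipped gradient descent.** The identity loses no constant. Every lower bound for fixed schedules under these error measures, including those for strongly convex functions, holds unchanged for continuous rules.

**Comparison to the prior work.** Koloskova et al. (2023) found that clipping leaves the leading term unchanged for short constant steps. Corollary 2.3 shows that it cannot improve the leading term after all stepsizes and thresholds have been optimized.

The second part of Theorem 2.2 also limits discontinuous methods. Suppose a method always follows one of $m$ continuous stepsize rules, selected in any way, for instance by grid search. In dimension $d\ge mT+2$ its worst-case error is at least $V_T/m$. Improving the silver exponent by $\delta$ therefore requires $\Omega(T^\delta)$ alternatives.

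### 2.3 Extension to other clipping operators

Coordinate-wise, layer-wise and spectral clipping change the direction of the gradient, so they do not have the form (3). Each is a projection onto a closed convex set containing zero, and is therefore $1$-Lipschitz.

**Theorem 2.4.** Let $\mu=0$, $\mathrm{err}=f(x_T)$ and $d>T+2$. Let $\psi_0,\dots,\psi_{T-1}:\mathbb R^d\to\mathbb R^d$ be $B$-Lipschitz with $\psi_t(0)=0$. There is an instance on which the iteration $x_{t+1}=x_t-\psi_t(\nabla f(x_t))$ satisfies

$$f(x_T)\ge V_T-C/\sqrt d,$$

where $C$ depends only on $T,B,L,R$.

The proof hides a hard instance in a random subspace, on which each $\psi_t$ acts approximately as a rescaling.

## 3. Non-convex Functions

The blending behind Theorem 2.2 preserves bounds on curvature. It need not preserve a bound on how fast curvature changes. We show that the conclusion itself fails for non-convex functions with such a bound.

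### 3.1 A lower bound without clipping

**Theorem 3.1.** For all $L,\rho,F>0$ there is $\sigma>0$ with the following property. For every $\epsilon\in(0,\sigma]$ and every sequence $\eta_t\ge0$, there is a smooth $f:\mathbb R\to\mathbb R$ with

$$|f''|\le L,\qquad |f'''|\le\rho,\qquad f(0)-\inf f\le F,$$

on which unclipped gradient descent has $|f'(x_t)|\ge\epsilon$ for all $t\le\sigma^2/\epsilon^2$.

As in the slow examples of Cartis et al. (2010), the function is built along a one-dimensional trajectory. Here, long steps are made to land uphill.

### 3.2 Convergence with clipping

For $t=\sum_i\beta_i2^i\ge1$ in binary, let $u_t=\sum_i\beta_i2^{-i-1}$. This is the van der Corput sequence.

**Theorem 3.2.** For each $\delta\in(0,\frac12]$ there are $a,\theta,C>0$, depending only on $\delta$, with the following property. Under Assumption 1.2, put $L=2L_0$ and run (1) with $\eta_0=0$ and

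$$\eta_t=\frac aL\,u_t^{-(2-\delta)},\qquad c_t=\frac{\theta L^2}{\rho}\,(L\eta_t)^{-(2+\delta)}\qquad(t\ge1).$$

Then, for every $\epsilon\in(0,L^2/\rho]$, we have $\|\nabla f(x_t)\|\le\epsilon$ for some

$$t\le C\Big(F_0+\frac{L^3}{\rho^2}\Big)\frac{L^{1/2}\rho^{1/4}}{\epsilon^{7/4}}\Big(\frac{L^2}{\rho\epsilon}\Big)^{\delta}.$$

*Proof sketch.* On a convex quadratic, short steps damp the oscillations that long steps create. Clipping can spoil this cancellation. However, thresholds that decay faster than $\eta^{-2}$ prevent an oscillation from continually clipping the steps that damp it. Persistent clipping therefore forces $f$ to decrease. A covering argument adds up these decreases over all scales. The full proof is in Appendix C. ∎

**Comparison to the prior work.** He and Jiang (2026) and Liu et al. (2026) obtain sharper bounds, without the loss $\delta$. Theorem 3.2 shows how little feedback suffices. The standard clipping operator is enough, the method keeps no state besides $x_t$ and $t$, and the schedule is independent of $\epsilon$ and $F_0$. With Theorem 3.1, it separates a continuous rule from all fixed nonnegative schedules by a polynomial factor.

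## 4. Conclusion

On smooth convex problems in high dimension, continuous adaptation of the stepsize has no worst-case value, however much the rule knows about the objective. This determines the optimal rate of clipped gradient descent. For non-convex functions with a Lipschitz Hessian, clipping does change the exponent. The optimal convex rate over all discontinuous or randomized stepsize rules is not determined here.

## A. Convex proofs

### A.1 Blending instances

The *record* of an array with $N$ steps on an instance consists of the values $f(x_0),\dots,f(x_N)$ and the Gram matrix of $x^\star,\nabla f(x_0),\dots,\nabla f(x_N)$. It is jointly continuous in the instance and the array.

For a fixed array, (3) shows that all inner products among the iterates, the gradients and $x^\star$ are linear in the record. Each error measure is therefore a concave function of the record.

**Lemma A.1.** Let $P_1,\dots,P_k$ be instances in any dimensions, and let $d\ge N+2$. For each probability vector $w$ and each array $h$ with $N$ steps, there is an instance $P(w,h)\in\mathcal P_d$ whose record under $h$ is the $w$-average of the records of $P_1,\dots,P_k$ under $h$. The map $(w,h)\mapsto P(w,h)$ can be chosen continuous.

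*Proof.* Let $Z$ be the averaged Gram matrix and $f_0,\dots,f_N$ the averaged values. Take $x_\star,g_0,\dots,g_N$ to be the columns of $Z^{1/2}$, viewed in $\mathbb R^{N+2}\subseteq\mathbb R^d$. Put $x_t=-\sum_{s<t}h_{ts}g_s$, $g_\star=0$ and $f_\star=0$. These data are continuous in $(w,h)$, and $\|x_\star\|\le R$.

Set $M=L-\mu$. For $i\in\{0,\dots,N,\star\}$, set $\hat g_i=g_i-\mu x_i$ and $\hat f_i=f_i-\frac\mu2\|x_i\|^2$. Then

$$\hat f_i\ge\hat f_l+\langle\hat g_l,x_i-x_l\rangle+\frac{\|\hat g_i-\hat g_l\|^2}{2M}\qquad\text{for all }i,l. \tag{5}$$

Indeed, on each original instance this is the standard inequality for the $M$-smooth convex function $f-\frac\mu2\|\cdot\|^2$. It is linear in the record, so it survives averaging.

We make the interpolation of Taylor et al. (2017) explicit, in order to see its continuity. Define

$$\varphi(y)=\max_l\Big\{\hat f_l+\langle\hat g_l,y-x_l\rangle+\frac{\|\hat g_l\|^2}{2M}\Big\},\qquad \hat f(x)=\min_y\Big\{\varphi(y)+\frac M2\|x-y\|^2\Big\}.$$

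As a Moreau envelope, $\hat f$ is convex and $M$-smooth. At $y_i=x_i-\hat g_i/M$, the $l$-th affine piece equals the right side of (5) minus $\|\hat g_i\|^2/(2M)$. So piece $i$ is maximal there, and $M(x_i-y_i)=\hat g_i\in\partial\varphi(y_i)$. It follows that $y_i$ attains the minimum for $x=x_i$, with $\hat f(x_i)=\hat f_i$ and $\nabla\hat f(x_i)=\hat g_i$.

Thus $f=\hat f+\frac\mu2\|\cdot\|^2$ interpolates the data, and $(f,x_\star)$ is an instance with the required record.

The minimizing $y$ is always within $\max_l\|\hat g_l\|/M$ of $x$. Hence $f$ depends continuously on the data, locally uniformly. Since all these functions are $L$-smooth, so does $\nabla f$. ∎

### A.2 Proof of Theorem 2.2

The function $V$ is continuous, because $\mathrm{err}$ is continuous and $\mathcal P_d$ is compact.

It is also positive. On $f=\frac\lambda2\|x-x^\star\|^2$ with $x^\star\ne0$, we have $x_t-x^\star=-q_t(\lambda)x^\star$ for polynomials with $q_t(0)=1$. Some $\lambda\in(\mu,L]$ is a root of none of them.

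Let $K_j$ be the set of arrays of $\Phi^j$, and fix $0<\varepsilon<\min_j\min_{K_j}V$. As $P$ varies, the open sets $\{h:\mathrm{err}(P,h)>V(h)-\varepsilon\}$ cover $K_j$. Choose a finite subcover, given by instances $P_{ji}$, and define continuous weights on $K_j$ by

$$w_{ji}(h)=\frac{(\mathrm{err}(P_{ji},h)-V(h)+\varepsilon)_+}{\sum_l(\mathrm{err}(P_{jl},h)-V(h)+\varepsilon)_+}.$$

Given $\mathbf h=(h^1,\dots,h^m)\in\prod_jK_j$, list the $m$ trajectories one after another, with the common starting point $x_0$. This is a single array with $N=mT$ steps. Apply Lemma A.1 to this array and to all the $P_{ji}$, with weights $w_{ji}(h^j)/m$. The resulting instance $P_{\mathbf h}$ is continuous in $\mathbf h$. Errors are nonnegative and concave in the record, so

$$\mathrm{err}(P_{\mathbf h},h^j)\ge\frac1m\sum_iw_{ji}(h^j)\,\mathrm{err}(P_{ji},h^j)\ge\frac{V(h^j)-\varepsilon}m>0. \tag{6}$$

Consequently

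$$\mathbf h\longmapsto\big(\Phi^1(P_{\mathbf h},h^1),\dots,\Phi^m(P_{\mathbf h},h^m)\big)$$

is a well-defined continuous map of the compact convex set $\prod_jK_j$ into itself. By Brouwer's theorem it has a fixed point. At that point each $h^j$ is a run of $\Phi^j$ on $P_{\mathbf h}$, and (6) holds.

Let $\varepsilon\to0$ and take a convergent subsequence of the pairs $(P_{\mathbf h},\mathbf h)$. The limit satisfies $\mathrm{err}(P,h^j)\ge V(h^j)/m>0$. It therefore lies in the domain of each rule, and continuity gives $\Phi^j(P,h^j)=h^j$. For $m=1$, equality follows from the definition of $V$. ∎

### A.3 Proof of Theorem 2.4

Let $k=T+2$, and let $U$ consist of the first $k$ columns of a Haar-random element of $SO(d)$. For $v\in\mathbb R^k$ put

$$\bar\psi_t(v)=\mathbb E\,U^\top\psi_t(Uv).$$

For orthogonal $Q\in\mathbb R^{k\times k}$, the matrix $UQ$ has the law of $U$, so $\bar\psi_t(Qv)=Q\bar\psi_t(v)$. In particular, every $Q$ that fixes $v$ also fixes $\bar\psi_t(v)$. Therefore $\bar\psi_t(v)=\phi_t(\|v\|)v$ for $v\ne0$, with $\phi_t:(0,\infty)\to[-B,B]$ continuous.

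The stepsizes $\phi_t(\|\nabla f(x_t)\|)$ form a continuous rule, since a positive final error implies that no gradient vanishes. Theorem 2.2 gives an instance $(\bar f,y^\star)\in\mathcal P_k$ whose trajectory

$$y_{t+1}=y_t-\bar\psi_t(v_t),\qquad v_t=\nabla\bar f(y_t),$$

satisfies $\bar f(y_T)\ge V_T$. These objects do not depend on $U$, and $\|v_t\|\le LR(1+BL)^t$.

Run the original method on $f(x)=\bar f(U^\top x)$, which has the minimizer $Uy^\star$. The points $z_t=U^\top x_t$ satisfy

$$\|z_{t+1}-y_{t+1}\|\le(1+BL)\|z_t-y_t\|+\|U^\top\psi_t(Uv_t)-\bar\psi_t(v_t)\|.$$

A real function on $SO(d)$ that is $1$-Lipschitz in Frobenius norm has variance $O(1/d)$ (Gromov and Milman, 1983). Each coordinate of $U^\top\psi_t(Uv_t)$ is $2B\|v_t\|$-Lipschitz in $U$. The last term above thus has expectation $O(B\|v_t\|\sqrt{k/d})$.

Hence $\|z_T-y_T\|\le C'/\sqrt d$ for some $U$, with $C'$ depending only on $T,B,L,R$. By convexity, $f(x_T)=\bar f(z_T)\ge V_T-\|v_T\|C'/\sqrt d$. ∎

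## B. Proof of Theorem 3.1

It suffices to treat $\epsilon\le1$ and $T=\lfloor\epsilon^{-2}\rfloor$, with $|f''|$, $|f'''|$ and $f(0)-\inf f$ bounded by absolute constants. The theorem then follows by applying this case to the stepsizes $\sigma\eta_t$ and accuracy $\epsilon/\sigma$, and multiplying the function by a small $\sigma$.

We construct $G=-f'$ from left to right, with $f(0)=0$ and $G=\epsilon$ on $(-\infty,0]$. Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

A phase starts at a time $s$ with $f(x_s)=0$, $G(x_s)=\epsilon$, and all derivatives of $G$ zero at $x_s$. Let $t$ be the first index in $[s,T)$ such that either

- $\eta_t\ge1/\epsilon$, or
- $\eta_t\ge1$ and $\sum_{s\le i<t}\eta_i\ge1/\epsilon$.

Put $t=T$ if there is none. The sum $A=\sum_{s\le i<t}\eta_i$ is at most $2/\epsilon+T$. Indeed, the partial sum is below $2/\epsilon$ when it first reaches $1/\epsilon$, and all later terms are below $1$.

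If $t=T$ or $\eta_t\ge1/\epsilon$, let $G=\epsilon$ on $[x_s,x_t]$. Otherwise use

$$G(x)=\epsilon+(1-\epsilon)\phi(x-x_s-y),$$

with $y\in[0,\epsilon A]$ chosen so that $x_t-x_s=y+1$. Such a $y$ exists by continuity. For $y=0$ the displacement is at least $\epsilon A\ge1$, and for $y=\epsilon A$ it equals $\epsilon A$. In both cases $G\ge\epsilon$ on $[x_s,x_t]$, and $f$ drops by at most $\epsilon^2A+1\le4$.

If $t<T$, the next step has length at least $1$. On $[x_t,x_{t+1}]$, bring $G$ smoothly to zero over the first interval of length $1/3$, and back to $\epsilon$ over the last such interval. In between, insert a negative bump of width $1/3$ that makes $f(x_{t+1})=0$. Its integral has absolute value at most $5$. The next phase starts at $t+1$.

If $t=T$, bring $G$ to zero over a unit interval and keep it there. The resulting $f$ has the required bounds, and $|f'(x_t)|\ge\epsilon$ for all $t\le T$. ∎

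## C. Proof of Theorem 3.2

### C.1 Preliminaries

Replace $f$ by $y\mapsto(\rho^2/L^3)f(Ly/\rho)$. We may then assume that $\|\nabla^2f\|\le\max\{1,\|\nabla f\|\}$, and that the Hessian is $1$-Lipschitz along segments on which $\|\nabla f\|\le1$. The goal becomes a bound of $C(1+F_0)\epsilon^{-7/4-\delta}$ for $\epsilon\le1$.

The function $\min\{1,\|\nabla f\|\}$ is $1$-Lipschitz. Also, $\max\{1,\|\nabla f\|\}$ grows by at most $e^{1/2}<2$ over distance $1/2$. Write $g_t=\nabla f(x_t)$ and $\ell_t=\|x_{t+1}-x_t\|$. Taylor's theorem gives

$$f(x_{t+1})-f(x_t)\le-\tfrac12\|g_t\|\ell_t+\ell_t^2\qquad\text{if }\ell_t\le\tfrac12. \tag{7}$$

Put $p=2-\delta$, $b=2+\delta$, and

$$c(\eta)=\theta\eta^{-b},\quad r(\eta)=\eta c(\eta),\quad\tau_j=a2^{jp},\quad r_j=r(\tau_j),\quad\Delta_j=r_j^2/\tau_j.$$

Let $\nu(t)$ be the exponent of $2$ in $t$. We regard the null step $t=0$ as having nominal size $\infty$ and effective size $0$. Constants $C$ depend only on $\delta$. In Sections C.1 and C.2 they do not depend on the choices of $a$, $\theta$ and $W$. We use four facts.

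- **(F1)** $\tau_{\nu(t)}<\eta_t\le\tau_{\nu(t)+1}\le4a2^{p\nu(t)}$ for $t\ge1$, because $2^{-\nu(t)-1}\le u_t<2^{-\nu(t)}$.
- **(F2)** $\ell_t\le r(\eta_t)$, with equality if the step is clipped. Since $r$ decreases, $\|g_t\|\le c(\gamma_t)$.
- **(F3)** The $\eta_t$ strictly between consecutive multiples of $2^j$ sum to at most $\sum_{i=1}^j2^{j-i}\tau_i\le C\tau_j$.
- **(F4)** $\sum_{i\le N}(2^{\nu(i)}/i)^p\le C(1+\log N)$, by grouping terms according to $\nu(i)$.

The next lemma shows that the schedule damps curvature $\lambda$ however the longer steps are clipped.

**Lemma C.1.** There are $\xi,\kappa,a_0\in(0,1)$, depending only on $\delta$, with the following property. Let $a\le a_0$, $\lambda\in(0,1]$, and let $I$ be an interval of positive integers. Suppose $\tilde\gamma_t\in[0,\eta_t]$, with $\tilde\gamma_t=\eta_t$ whenever $\lambda\eta_t\le2-\xi$. Then

$$\prod_{t\in I}|1-\lambda\tilde\gamma_t|\le C\big(1+\lambda\max_{t\in I}\tilde\gamma_t\big)\exp\big(-\kappa(a\lambda)^{1/p}|I|\big).$$

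*Proof.* Let $\sigma=(a\lambda)^{1/p}$, so that $\lambda\eta_t=(u_t/\sigma)^{-p}$. Then $\log|1-\lambda\tilde\gamma_t|\le\psi(u_t/\sigma)$, where

$$\psi(v)=\begin{cases}\log\max\{\xi,|1-v^{-p}|\},&v^{-p}\le2-\xi,\\ \log\max\{1,v^{-p}-1\},&\text{otherwise.}\end{cases}$$

Note that $\psi(v)\le2\log_+(1/v)$. As $\xi\to0$, dominated convergence gives

$$\int_0^\infty\psi\ \to\ \int_0^\infty\log|1-v^{-p}|\,dv=\pi\cot(\pi/p)<0.$$

Fix $\xi$, $v_0>1$ and $\kappa$ with $\int_0^{v_0}\psi<-2\kappa$, and let $a_0=v_0^{-p}$. The function $\psi$ is piecewise monotone, and is decreasing and integrable near zero. So there is $w_0<1$ such that, for $w\le w_0$,

$$\sum_{1\le i<v_0/w}\ \sup_{[iw,(i+1)w)}\psi\le-\frac{2\kappa}w,\qquad 2\log\frac1w+3\le\frac\kappa w.$$

Choose a power of two $M$ with $w=1/(\sigma M)\in(w_0/2,w_0]$. Among $M$ consecutive indices, the points $u_t/\sigma$ occupy each cell $[iw,(i+1)w)$, $0\le i<M$, exactly once. Cell $0$ belongs to the multiple of $M$. Since $Mw\ge v_0$, the other $M-1$ indices contribute at most $-2\kappa/w$ to the logarithm of the product.

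Split $I$ into $\lfloor|I|/M\rfloor$ such groups and a remainder. The non-multiples in the remainder lie in distinct cells, so they contribute at most $(2/w)\log(1/w)\le C$.

It remains to treat the multiples $t=Ms$ in $I$, if there are any. Set aside the unique $s^*$ among them with largest $\nu$, and bound its factor by $1+\lambda\max\tilde\gamma_t$. At most $\lfloor|I|/M\rfloor$ multiples remain. Each contributes at most $2\log(1/w)+2(\nu(s)+1)\log2$. Since $\nu(s)=\nu(|s-s^*|)$ and $\sum_{i\le N}\nu(i)\le N$, their average contribution is at most $\kappa/w$.

Apart from the factor set aside, the logarithm is thus at most $C-(\kappa/w)\lfloor|I|/M\rfloor\le C'-\kappa\sigma|I|$. ∎

### C.2 Local analysis

Let $W$ be a large power of two.

- A *$j$-block* is a time interval $[i2^j,(i+1)2^j]$. It is *calm* if its iterates have diameter less than $r_j$. Every $0$-block is calm, by (F1) and (F2).
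- A *$j$-window* is a time interval $[iW2^j,(i+1)W2^j]$. It is calm if all its $j$-blocks are.

Write $E([s,t])=f(x_t)-f(x_s)$.

**Lemma C.2.** There are $C,\beta>0$, depending only on $\delta$, such that for every sufficiently large $W$ one can choose $a,\theta$, with $\Delta_0\le1$, so that the following hold for all $j\ge0$.

1. Every calm $j$-window $I$ has $E(I)\le C\sqrt W\Delta_j$.
2. If $I^-,I,I^+$ are consecutive calm $j$-windows and $I$ contains a $(j+1)$-block that is not calm, then $E(I^-\cup I\cup I^+)\le-\beta W\Delta_j$.

*Proof.* Take $a=\min\{a_0,1/(768W)\}$. The parameter $\theta$ is chosen last. Fix $j$ and abbreviate $n=2^j$, $\tau=\tau_j$, $\bar c=c(\tau)$, $\bar r=\tau\bar c$ and $\Delta=\bar r\bar c$. For small $\theta$ we have $4\bar c+3W\bar r\le1$ at every level.

**The case $j=0$.** Over three windows, $\sum\ell_t^2\le3Wa\Delta\le\Delta$. So (7) gives part 1.

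A $1$-block that is not calm contains a step of length at least $r_1/2\ge\bar r/16$. By (F2), its nominal size is at most $2\tau_1\le8a$. Its gradient therefore has norm at least $\bar c/128$. The three windows have total path length at most $3Wa\bar c\le\bar c/256$, so $\|g_t\|\ge\bar c/256$ throughout. Every odd step then has length at least $\bar r/256$. By (7), the total change is at most $\Delta-2^{-17}W\Delta$, which gives part 2.

**Setup for $j\ge1$.** Consider at most $3W$ consecutive calm $j$-blocks. Call the first step of each block *long* and the others *short*. The short steps are exactly those with $\eta_t\le\tau$. None is clipped, since it would have length at least $\bar r$. The step at the midpoint of a block has $\eta_t>\tau/4$, so

$$\|g_t\|<4\bar c\quad\text{at the midpoint of a calm block.} \tag{8}$$

Let $q$ be the second-order Taylor polynomial of $f$ at one such midpoint, with Hessian $H$. Then $\|H\|\le1$. All the iterates lie in the ball of radius $3W\bar r$ around that point, on which $\|\nabla f\|\le1$. Put $\hat g_t=\nabla q(x_t)$ and $e_t=g_t-\hat g_t$. We have

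$$\|e_t\|\le\bar e:=5W^2\bar r^2,\qquad|f(x_t)-q(x_t)|\le5W^3\bar r^3.$$

Below, $o(\cdot)$ refers to $\theta\to0$ with $W$ and $a$ fixed, uniformly in $j$ and $f$. Since $\bar r^2/\bar c=\theta\tau_j^{-\delta}$, we have $j\bar e=o(\bar c)$ and $|f(x_t)-q(x_t)|=o(\Delta)$. The model gradient obeys

$$\hat g_{t+1}=(\mathrm{Id}-\gamma_tH)\hat g_t-\gamma_tHe_t=(\mathrm{Id}-\gamma_tH)g_t-e_t. \tag{9}$$

We write $\Pi_S$ for the spectral projector of $H$ on a set $S$.

**Gradients at block ends.** At the right end $t$ of each block,

$$\|\Pi_{(0,1]}\hat g_t\|\le C\bar c. \tag{10}$$

To see this, note that $\eta_{t-N}\le4a2^{p\nu(N)}\le4aN^p$ for $1\le N\le n/2$. By Lemma C.1, the product over the last $N$ or $N-1$ steps is at most $C(1+y^p)e^{-\kappa y}$, where $y=(a\lambda)^{1/p}N$. It is therefore at most $C$, and at most $C/(aN^p)$ after multiplication by $\lambda$. Unrolling the first form of (9) from the midpoint gives the bound $C\bar c+C\bar e\sum_{N\le n/2}(2^{\nu(N)}/N)^p$. Now (F4) proves (10).

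**Change of function value.** Let $s<t$ be block boundaries, $\Lambda>0$ and $\Pi=\Pi_{(-\infty,\Lambda]}$. The polynomial $q$ splits over the two spectral subspaces. Up to a constant, its part above $\Lambda$ is $\frac12\langle\hat g,H^{-1}(\mathrm{Id}-\Pi)\hat g\rangle$. This is nonnegative at $s$ and, by (10), at most $C\bar c^2/\Lambda$ at $t$.

Step $i$ changes the other part by at most

$$-\gamma_i(1-\gamma_i\Lambda/2)\|\Pi g_i\|^2+\gamma_i\bar e\|\Pi g_i\|.$$

The last term is at most $\bar e\bar r$ for a long step, and at most $(\bar e/\bar c)\gamma_i(\|\Pi g_i\|^2+\bar c^2)$ for a short one. Using (F3),

$$E([s,t])\le-\sum_{s\le i<t}\gamma_i\big(1-\tfrac12\gamma_i\Lambda-o(1)\big)\|\Pi g_i\|^2+\frac{C\bar c^2}\Lambda+o(\Delta). \tag{11}$$

Take $\Lambda=1/(\tau\sqrt W)$. Each long step contributes at most $\Lambda\bar r^2=\Delta/\sqrt W$, so

$$E([s,t])\le C\sqrt W\Delta-\frac12\sum_{s\le i<t,\ i\text{ short}}\eta_i\|\Pi_{(-\infty,0]}g_i\|^2. \tag{12}$$

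This proves part 1.

**Part 2.** Let the three windows have endpoints $t_0<t_1<t_2<t_3$, and let $t'=(t_0+t_1)/2$. Suppose $E([t_0,t_3])>-\beta W\Delta$. We show that every $(j+1)$-block in $I$ is calm.

Apply (12) to the two complementary pieces of any subinterval. For large $W$ this gives

$$E([s,t])\ge-2\beta W\Delta\quad\text{for all block boundaries }s<t. \tag{13}$$

Put $\chi=(2/(2-\xi))^{1/4}>1$. We choose, in this order, a large integer $k$, a small $\omega$, a small $\beta$, and then $W$. For $\zeta\in\{\tau,\chi\tau,\dots,\chi^k\tau\}$ let $\Lambda=(2-\xi)/\zeta$, so that $2/\Lambda=\chi^4\zeta$. Split the spectrum using

$$\Pi_1=\Pi_{(-\infty,-1/\tau)},\quad\Pi_2=\Pi_{[-1/\tau,0)},\quad\Pi_3=\Pi_{[0,\Lambda]},\quad\Pi_4=\Pi_{(\Lambda,\infty)}.$$

For $l\in\{1,4\}$ let $z^l_t=H^{-1}\Pi_l\hat g_t$. Its increments are $\Pi_l(x_{t+1}-x_t)$, and

$$z^l_{t+1}=(\mathrm{Id}-\gamma_tH)z^l_t-\gamma_t\Pi_le_t. \tag{14}$$

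Call the steps $t_0,t_1,t_2$ *exceptional*. Each has length at most $\bar r/W$. All other steps have $\eta_t\le W^p\tau$, and these sizes sum to at most $CW^p\tau$ by (F3).

*(a) We have $\|z^1_t\|\le\omega\bar r$ for $t\le t_2$.*

By (8) and calmness, $\|z^1_i\|\le6\bar r$ throughout. By (14),

$$(1+\gamma_i/\tau)\|z^1_i\|\le\|z^1_{i+1}\|+\gamma_i\bar e.$$

Apply this backwards from $t_3$, using the length bound instead at exceptional steps. The $W$ midpoints in $I^+$ give $\|z^1_t\|\le6(4/5)^W\bar r+3\bar r/W+o(\bar r)$.

*(b) We have $\|\Pi_2g_t\|\le\omega\bar c$ for $t\le t_2$.*

By the two forms of (9), $\|\Pi_2\hat g_i\|$ drops by at most $\eta_i\bar e/\tau$ at a short step and $2\bar e$ at a long step. These losses total $o(\bar c)$. If the claim fails, then $\|\Pi_2g_i\|\ge\omega\bar c/2$ on all of $I^+$. The midpoint terms in (12) give $E(I^+)\le C\sqrt W\Delta-\omega^2W\Delta/32$. This contradicts (13) for small $\beta$ and large $W$.

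*(c) We have $\|\Pi_3g_t\|\le c(\chi^2\zeta)$ for $t\ge t'$.*

A step with $\gamma_i\Lambda\le2$ is nonexpansive on this subspace, and all short steps are of this kind. If $\gamma_i\Lambda>2$, then (F2) gives

$$\|(\mathrm{Id}-\gamma_iH)\Pi_3g_i\|\le(\gamma_i\Lambda-1)\,c(\gamma_i)\le c(2/\Lambda),$$

because $(v-1)v^{-b}$ decreases on $[2,\infty)$. By (9), the quantity $\max\{\|\Pi_3\hat g_i\|,c(\chi^4\zeta)\}$ thus grows by at most $\eta_i\Lambda\bar e$ at a short step and $2\bar e$ at a long step. These increases total $o(\bar c)$.

If the claim fails, it follows that $\|\Pi_3g_i\|\ge c(\chi^3\zeta)$ on all of $[t_0,t']$. There (F2) gives $\gamma_i\le\chi^3\zeta$, and so $1-\gamma_i\Lambda/2\ge1-1/\chi$. Keeping only the midpoint terms in (11) yields $E([t_0,t'])\le-\beta'W\Delta+C'\Delta$, with $\beta',C'>0$ depending only on $\delta$ and $k$. This again contradicts (13).

*(d) Let $N_0=n\lfloor W/(2k+2)\rfloor$, and let $s\in[t',t_1]$ be a block boundary. If no step in $[s,t_2)$ with $\eta_i\le\zeta$ is clipped, then $\|z^4_t\|\le\omega\bar r$ for $s+N_0\le t\le t_2$.*

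Set $\tilde\gamma_{t_1}=0$, and $\tilde\gamma_i=\gamma_i$ otherwise. Lemma C.1 applies for every eigenvalue $\lambda>\Lambda$, since $\lambda\eta_i\le2-\xi$ implies $\eta_i<\zeta$, while $\eta_{t_1}>W^p\tau>\zeta$. Write (14) as $z^4_{i+1}=(\mathrm{Id}-\tilde\gamma_iH)z^4_i+v_i$, where $\|v_{t_1}\|\le\bar r/W$ and otherwise $\|v_i\|\le\tilde\gamma_i\bar e$. Unrolling from $s$ gives three contributions.

First, $\|z^4_s\|\le C\chi^k\bar r$ by (10). Its multiplier is at most

$$\sup_{\lambda\tau\ge\chi^{-k}}C(1+\lambda\tau W^p)\exp\big(-\kappa(\lambda\tau)^{1/p}\lfloor W/(2k+2)\rfloor\big),$$

which tends to zero as $W\to\infty$.

Second, the $N$ steps following $t_1$ have sizes at most $4aN^p$, as long as they precede $t_2$. So $v_{t_1}$ has multiplier at most $C$, and contributes at most $C\bar r/W$.

Third, any other $v_i$ has multiplier at most $C+C\sum_{i<l<t}\tilde\gamma_l/(a(l-i)^p)$. Since $\min\{\nu(i),\nu(l)\}\le\nu(l-i)$, fact (F1) gives

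$$\tilde\gamma_i\tilde\gamma_l\le4a2^{p\nu(l-i)}(\tilde\gamma_i+\tilde\gamma_l).$$

By (F4), these terms together contribute at most $C\bar e\log(3Wn)\sum_i\tilde\gamma_i=o(\bar r)$. This proves (d).

*(e) Iteration.* Under the hypothesis of (d), claims (a)–(d) give

$$\ell_t\le\eta_t\big(c(\chi^2\zeta)+\omega\bar c\big)+4\omega\bar r\qquad(s+N_0\le t<t_2).$$

A clipped step is long, so it has $\bar r\le\eta_t\bar c$, and its length is $\eta_tc(\eta_t)$. If such a step had $\eta_t\le\chi\zeta$, we would obtain $c(\chi\zeta)\le c(\chi^2\zeta)+5\omega\bar c$. Choose $\omega$ so small that this is false for all $k+1$ values of $\zeta$. The hypothesis of (d) then also holds for $(s+N_0,\chi\zeta)$.

It holds initially for $(t',\tau)$, and $t'+(k+1)N_0\le t_1$. After $k$ repetitions, claims (a)–(d) hold on all of $I$ with $\zeta=\chi^k\tau$. In particular, $\|(\Pi_2+\Pi_3)g_t\|\le c(\zeta)$ there.

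Consider a $(j+1)$-block in $I$. The subspaces of $\Pi_1$ and $\Pi_4$ contribute at most $4\omega\bar r$ to its diameter. In the other two subspaces, its first step moves by at most $\min\{\eta_tc(\zeta),r(\eta_t)\}\le r(\zeta)$. Its remaining steps move by at most $C\tau c(\zeta)$ in total, by (F3). The diameter is therefore at most

$$(4\omega+C\chi^{-k})\bar r<\bar r/8\le r_{j+1}$$

for large $k$ and small $\omega$. The block is calm, as required. ∎

### C.3 Summing over scales

Let $J\ge1$ be minimal with $4c(\tau_J)\le\epsilon$. Suppose $\|g_t\|>\epsilon$ for all $t\le T$, where $T$ is a multiple of $W2^J$. Consider the windows in $[0,T]$ of levels $0,\dots,J$. Each $j$-window with $j\ge1$ is the parent of two $(j-1)$-windows. Give a $j$-window the weight $\Delta_j$, and note that $\Delta_{j+1}/\Delta_j=2^{-p(2b-1)}\le1/16$.

Call a window *restless* if it is not calm, and let $S$ be the total weight of restless windows. By (8), every $J$-window is restless, so

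$$S\ge\frac{T\Delta_J}{W2^J}. \tag{15}$$

**A partition of time.** Mark each restless window, its neighbours of the same level, and all their ancestors. A *leaf* is an unmarked window with a marked parent. Every $J$-window is marked and no $0$-window is, so the leaves partition $[0,T]$ up to endpoints. They are calm. A restless window marks at most three windows at each level from its own upwards, so the total weight of the leaves is at most $CS$.

**Leaders.** A restless window is a *leader* if it has two neighbours, and the union of these three closed intervals meets no restless window of lower level. Let $S'$ be the total weight of leaders.

The first and last windows of all levels weigh at most $3\Delta_0$ together. Charge each other restless non-leader to a lower restless window that disqualifies it. A window receives at most four charges from each higher level. Hence $S\le S'+3\Delta_0+\frac4{15}S$, which gives $S'\ge S/2-3\Delta_0$.

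**Decrease near a leader.** A leader of level $j$ has a child $I$ that contains a $j$-block which is not calm. The window $I$ and its two neighbours have marked parents. None of the three is marked, since otherwise a restless window of level below $j$ would meet it. So all three are leaves. By part 2 of Lemma C.2, their total change is at most $-\beta W\Delta_{j-1}\le-\beta W\Delta_j$. Each leaf is used in this way by at most three leaders.

**Conclusion.** By part 1 of Lemma C.2, the slack $C\sqrt W\Delta_i-E(I)$ of any leaf $I$ of level $i$ is nonnegative. By the previous paragraph, these slacks sum to at least $\beta WS'/3$. Therefore

$$-F_0\le\sum_{\text{leaves}}E(I)\le C\sqrt W\,S-\frac{\beta W}3S'\le\Big(C\sqrt W-\frac{\beta W}6\Big)S+\beta W\Delta_0.$$

Here $C$ does not depend on $W$. Fix $W$ so large that the coefficient of $S$ is at most $-1$. This also fixes $a$ and $\theta$ in terms of $\delta$, and gives $S\le F_0+\beta W$.

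By (15), an iterate with $\|g_t\|\le\epsilon$ occurs no later than

$$W2^J\Big(1+\frac{F_0+\beta W}{\Delta_J}\Big)\le C(1+F_0)\,\tau_J^{\,2b-1+1/p}.$$

Minimality of $J$ gives $\tau_J\le C\epsilon^{-1/b}$. Finally,

$$\frac{2b-1+1/p}b=2-\frac{1-\delta}{4-\delta^2}\le\frac74+\delta.$$

Undoing the normalization proves Theorem 3.2. ∎
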